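# Sharp Worst-Case Information Guarantees for Covariance Regularization under Homogeneous Augmentations

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-Invariance-Covariance Regularization (VICReg) is often explained as mutual information maximization with entropy replaced by a function of the covariance. We determine the worst-case cost of this replacement. We study population optima over unrestricted encoders, for exchangeable and connected positive pairs on a finite set of views. Information is measured through fixed Gaussian output noise, under a fixed bound on the invariance loss.

Suppose that some encoder carries $L$ nats and that the pair law is homogeneous, meaning that its symmetries act transitively on the views. As $L\to\infty$, VICReg with exact whitening and the best width guarantees $(1+o(1))\sqrt{L\log L}$ nats. The best covariance regularizer, even one tailored to the data, guarantees $(1+o(1))\sqrt{2L\log L}$ nats. Both constants are sharp, and the guarantee of optimally tuned VICReg with finite penalty weights lies between them. Without homogeneity, we prove a bound of the same order multiplied by an observable measure of how even the embedding norms are, and we show that no unconditional guarantee is possible.

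## 1 Introduction

Self-supervised learning (SSL) trains an encoder to agree on two views of an input while a regularizer prevents collapse. VICReg [1] regularizes the covariance of the embedding. Shwartz-Ziv et al. [2] related it to a variational bound on mutual information by approximating the embedding's entropy from its first two moments. They cautioned that this approximation is an upper bound, so optimizing it need not increase information. They also proposed log-determinant and pairwise-distance estimators as alternatives.

This leaves a basic question. *If an informative and nearly invariant encoder exists, how much of its information must the VICReg optimum keep?*

At a fixed width, failure is easy to arrange, because slow but uninformative features can fill every coordinate. The question is harder when the width is free. A wide enough embedding contains every useful feature. However, all its coordinates share one invariance budget, so the useful ones may fall below the noise.

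We answer the question for population optima on finite view spaces with Gaussian output noise. Write $L$ for the information available within the invariance budget. Our contributions are the following.

1. For homogeneous pair laws, we find the exact asymptotic guarantees of whitening and of arbitrary covariance regularization: $\sqrt{L\log L}$ and $\sqrt{2L\log L}$ nats (Section 3).
2. We construct one law for each large $L$ that defeats every width and every covariance regularizer at once (Section 3.1). It separates the two alternative estimators of [2] by an unbounded factor (Section 3.3).
3. For general pair laws, we give a guarantee for whitening at a width depending only on $L$. It includes a factor computed from the embedding norms, which cannot be dropped (Section 4).

## 2 Background & Preliminaries

### 2.1 Views, Encoders, and Information

A *pair law* is the distribution of an exchangeable pair $(X,X')$ on a finite set $\mathcal X$, with marginal $\pi>0$ and a connected graph of positive-probability pairs. It is *homogeneous* if a transitive group of permutations of $\mathcal X$ preserves it. Examples include uniform data on a finite group under symmetric random translations that generate the group. Throughout, $Y\sim\pi$ is an independent view, and logarithms are natural.

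An encoder is any map $f:\mathcal X\to\mathbb R^K$, and $K$ is its width. Let $Z=f(X)+\xi$, where $\xi$ is independent standard Gaussian noise. Define

$$\mathcal E(f)=\tfrac12\,\mathbb E|f(X)-f(X')|^2,\qquad I(f)=I(X;Z).$$

This is the constant-variance mixture model used to measure entropy in [2].

Fix a budget $\varepsilon>0$, which also absorbs the choice of noise level. An encoder is *admissible* if $\mathcal E(f)\le\varepsilon$. A law is *$L$-rich* if some admissible encoder has $I(f)\ge L$. Unless stated otherwise, asymptotics are for $L\to\infty$ with $\varepsilon$ fixed.

The variational bound of [2] with decoder $\mathcal N(f(X'),\mathrm{Id})$, together with data processing, gives

$$I(f)-\mathcal E(f)\le I(Z;X')\le I(f).$$

For admissible encoders, $I(f)$ therefore equals the multiview objective $I(Z;X')$ to within $\varepsilon$.

### 2.2 VICReg and Covariance Regularization

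With $C=\operatorname{Cov}f(X)$, the population VICReg loss is

$$\frac1K\sum_{k}\Big(\alpha\big(\gamma-\sqrt{C_{kk}+\epsilon_0}\big)_++\beta\sum_{k'\ne k}C_{kk'}^2\Big)+2\eta\,\mathcal E(f),\tag{1}$$

where $\alpha,\beta,\gamma,\eta>0$ and $\epsilon_0\ge0$. We consider three classes of encoders, each allowing every width.

- $\mathsf W$ contains the *whitened minimizers*, which minimize $\mathcal E$ subject to $C=\sigma^2\mathrm{Id}$ for some $\sigma>0$. This is VICReg with its regularizer enforced exactly.
- $\mathsf V$ contains the global minimizers of (1), for any hyperparameters.
- $\mathsf C$ contains the encoders that minimize $\mathcal E$ among all encoders with the same covariance.

Every minimizer of $R(C)+\eta\mathcal E(f)$ lies in $\mathsf C$, whatever the function $R$. Thus $\mathsf C$ contains $\mathsf W$, $\mathsf V$, and the optima of log-determinant regularizers.

The Laplacian $g\mapsto g-\mathbb E[g(X')\mid X=\cdot\,]$ has eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ and orthonormal eigenfunctions $e_0=1,e_1,\dots$ in $L^2(\pi)$. In this basis,

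$$\mathcal E(f)=\sum_j\lambda_j\,|\mathbb E\,e_j(X)f(X)|^2.$$

Let $\Pi_\lambda$ project onto the eigenfunctions with eigenvalue at most $\lambda$, and let $N(\lambda)$ be its rank. The *spectral embedding* is

$$\psi^\lambda=N(\lambda)^{-1/2}(e_j)_{\lambda_j\le\lambda}.$$

It satisfies $\mathcal E(\psi^\lambda)\le\lambda$ and $\mathbb E\,\psi^\lambda\psi^{\lambda\top}=\mathrm{Id}/N(\lambda)$. Its nonconstant coordinates form a whitened minimizer. For a homogeneous law, its Gram matrix is invariant under the symmetry group, so $|\psi^\lambda(x)|=1$ for every $x$.

### 2.3 Spectral Embeddings and Information Theory

The spectral description of SSL optima is due to HaoChen et al. [3] and, for VICReg, to Balestriero and LeCun [4]. Creutzig and Sprekeler [5] connected slow features to predictive information in the linear Gaussian case. With nonlinear encoders, harmonics of a slow factor can displace other factors. Wang and Gao [6] characterize this for Gaussian latents when the width equals the number of factors.

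Mikulasch and Zenke [7] organize SSL methods by their entropy estimators. Kappiyath et al. [8] optimize Gaussian-smoothed entropy using a learned score. To our knowledge, no earlier result determines the worst-case Shannon information of covariance-regularized optima relative to the information available at the same invariance loss.

## 3 Information Guarantees for Covariance Regularization

The guarantee of a class $\mathsf M$ is

$$G_{\mathsf M}(L)=\inf_{\text{homogeneous }L\text{-rich laws}}\ \sup\{I(f):f\in\mathsf M\text{ admissible}\}.$$

The supremum lets the learner choose the width, scale, and regularizer after seeing the law.

**Theorem 1.** *For homogeneous pair laws, as $L\to\infty$,*

$$G_{\mathsf W}(L)=(1+o(1))\sqrt{L\log L},\qquad G_{\mathsf C}(L)=(1+o(1))\sqrt{2L\log L}.$$

*Moreover, $(1-o(1))\sqrt{L\log L}\le G_{\mathsf V}(L)\le G_{\mathsf C}(L)$.*

*Proof.* See Appendix E.

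Thus tuned VICReg captures an amount of information that diverges with $L$, uniformly over homogeneous laws. In the worst case, this amount is a vanishing fraction of $L$, and redesigning the covariance penalty gains at most a factor $\sqrt2+o(1)$.

### 3.1 A Law on Which Every Width Fails

**Theorem 2.** *For all large $L$, there is a homogeneous law on views $X=(W,B)$, where $B$ consists of $O(L\log L)$ independent bits, with the following properties.*

1. *A scalar multiple of $B$ is admissible and has $I(B;Z)\ge L$.*
2. *Every admissible $f\in\mathsf C$ has $I(f)\le(1+o(1))\sqrt{2L\log L}$ and $I(B;Z)=O(\sqrt L)$.*
3. *Every admissible $f\in\mathsf W$ has $I(f)\le(1+o(1))\sqrt{L\log L}$.*

*Proof.* See Appendix D.

The variable $W$ is a leaf of a deep tree. Features at depth $n$ are slightly slower, and much more numerous, than the competing features that involve $B$. Widening the embedding adds features of $B$, but it adds features of $W$ faster, and these consume the budget.

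### 3.2 Choosing the Width and the Spectrum

For a homogeneous law, define

$$\operatorname{cap}_\delta(\lambda)=\mathbb P\big(\langle\psi^\lambda(x),\psi^\lambda(Y)\rangle>\delta\big),$$

which does not depend on $x$. The lower bounds in Theorem 1 rest on the following estimate.

**Proposition 3.** *For each $\delta\in(0,1/10)$ there are constants $C_\delta,L_\delta$ with the following property. For every homogeneous $L$-rich law with $L\ge L_\delta$, and every $0<h\le\delta L/2$, some $\lambda\ge0$ satisfies*

$$\lambda\le\frac{\varepsilon\,(h+C_\delta\log L)}{2(1-4\delta)L\log L}\qquad\text{and}\qquad\operatorname{cap}_\delta(\lambda)\le e^{-h}.$$

*Proof.* See Appendix C.

The proof selects the width by maximizing $\log N(\lambda)-\tau\lambda$ over an interval, for a suitable $\tau$. A maximum near the right endpoint gives many coordinates, which already forces small caps. The main step shows that an interior maximum also forces small caps.

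A spectral embedding of squared norm $2h$ with these caps carries about $h$ nats. Its invariance loss is at most about $\varepsilon h^2/(L\log L)$, which yields the guarantee for whitening.

Concatenating $n$ such embeddings, with equal norms and different cutoffs, improves the constant to $\sqrt{2n/(n+1)}$. On the tree of Theorem 2, equal variance per level resembles a staircase version of a $1/j$ covariance spectrum, the profile reported in visual cortex by Stringer et al. [9]. We note this only as an analogy.

### 3.3 Comparison of Entropy Estimators

Let $\Phi_t(f)=-\mathbb E_X\log\mathbb E_Y e^{-t|f(X)-f(Y)|^2}$. Kolchinsky and Tracey [10] proved that

$$\Phi_{1/8}(f)\le I(f)\le\Phi_{1/2}(f).$$

Jensen's inequality gives $\Phi_{1/2}\le4\Phi_{1/8}$. Their bounds therefore imply that maximizing $\Phi_{1/8}$ over admissible encoders yields at least $L/4$ nats on every $L$-rich law.

The log-determinant estimator depends only on the covariance. On the law of Theorem 2, its admissible optima carry $O(\sqrt{L\log L})$ nats. The two estimators perform similarly in the experiments of [2], but their worst-case guarantees differ by a factor $\Omega(\sqrt{L/\log L})$.

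## 4 A Guarantee without Homogeneity

For general laws, an embedding can meet its covariance target using only rare views. We measure this effect by

$$\kappa(f)=\mathbb E\min\Big\{1,\frac{|f(X)-\mathbb Ef(X)|^2}{\operatorname{Tr}\operatorname{Cov}f(X)}\Big\}.$$

This quantity needs no labels, and it equals one when the centered embeddings have constant norm.

**Theorem 4.** *Fix $0<c<1/\sqrt2$, and let $L$ be sufficiently large in terms of $c$. For every $L$-rich pair law and every integer $3\le K\le\exp(c\sqrt{L\log L})$, whitened minimizers of width $K$ exist. Each one, scaled to $\mathcal E(f)=\varepsilon$, satisfies*

$$I(f)\ge\kappa(f)\log K-C_0\sqrt{\log K},$$

*where $C_0$ is an absolute constant.*

At the largest permitted width, this gives $(c\,\kappa(f)-o(1))\sqrt{L\log L}$ nats. The next result shows that the factor $\kappa(f)$ cannot be dropped.

**Proposition 5.** *For every $L,\delta>0$, there is an $L$-rich pair law on which every admissible $f\in\mathsf C$ has $I(f)\le\delta$.*

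*Proofs.* See Appendix F.

## 5 Limitations

Our results concern global population optima over unrestricted encoders. They do not account for architecture, sampling, or training dynamics, and the widths in the lower bounds can be enormous. The noise is isotropic and added at the output, whereas the derivation in [2] allows input-dependent covariances.

The sharp constants require homogeneity. For finite-weight VICReg we determine the order of the guarantee, but only locate its constant between $1$ and $\sqrt2$. The upper bounds do not cover losses that also constrain higher moments or cross-view correlations. Finally, more information need not improve a particular downstream task.

## 6 Conclusions

Under homogeneous augmentations, replacing entropy by a covariance surrogate reduces $L$ available nats to $\Theta(\sqrt{L\log L})$ in the worst case, even with the best width. A graded covariance spectrum improves on whitening by an asymptotic factor of exactly $\sqrt2$. To guarantee a constant fraction of the information, a regularizer must use more than the covariance, and pairwise distances suffice.

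# Appendix

- Appendix A collects standard facts and an information lower bound.
- Appendix B bounds the approximate rank of Gaussian kernel features.
- Appendices C, D, and E prove Proposition 3, Theorem 2, and Theorem 1.
- Appendix F proves the results of Section 4.

For a vector-valued function $\Psi$, write $\|\Psi\|^2=\mathbb E|\Psi(X)|^2$. Operators on $L^2(\pi)$ act on $\Psi$ coordinatewise.

## A Elementary Lemmas

**Side information.** If $(X,W)$ is independent of $\xi$, the chain rule and the Gaussian entropy bound give

$$I(f)\le I(X;W)+I(X;Z\mid W)\le I(X;W)+\tfrac12\mathbb E\big|f(X)-\mathbb E[f(X)\mid W]\big|^2.\tag{2}$$

**Ky Fan's principle.** If $\operatorname{Cov}f$ has nonzero eigenvalues $p_1\ge p_2\ge\cdots$, then $\mathcal E(f)\ge\sum_{j\ge1}\lambda_jp_j$. The coordinates of a whitened minimizer of width $K$ lie in the range of $\Pi_{\lambda_K}$. In particular, when $K=N(\lambda)-1$, the minimizer at a given scale is unique up to a Euclidean isometry.

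**Ordering of variances.** Let $f\in\mathsf C$, and put $p(u)=|\mathbb E\,u(X)f(X)|^2$. For unit eigenfunctions $u,u'$ with eigenvalues $0<\lambda<\lambda'$,

$$p(u)\ge p(u').\tag{3}$$

Indeed, exchanging their coefficients in $f$ preserves the covariance and changes $\mathcal E$ by $(\lambda'-\lambda)(p(u)-p(u'))$.

**Gaussian features.** Let $c^t(z)$ be unit vectors with

$$\langle c^t(z),c^t(z')\rangle=e^{-t|z-z'|^2/2}.$$

For finitely many points, they can be taken in a finite-dimensional space. The product $c^t\otimes c^{t'}$ is a realization of $c^{t+t'}$. For vector-valued functions $\Psi$ and $z$ on $\mathcal X$,

$$\mathcal E(\Psi\otimes c^t(z))\le\mathcal E(\Psi)+\tfrac t2\,\mathbb E\big[|\Psi(X)|^2|z(X)-z(X')|^2\big].\tag{4}$$

To see this, write the increase in $\mathcal E$ as

$$\mathbb E\big[\langle\Psi(X),\Psi(X')\rangle\big(1-e^{-t|z(X)-z(X')|^2/2}\big)\big].$$

Then use $2\langle v,w\rangle\le|v|^2+|w|^2$, exchangeability, and $0\le1-e^{-u}\le u$ for $u\ge0$.

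**Lemma 6.** *Let $f=(f_1,\dots,f_n)$ be a concatenation of encoders. Write $f_i=|f_i|u_i$ with $|u_i|=1$, and set $y_i=\langle f_i(Y),u_i(X)\rangle-|f_i(X)|$. For $\theta\in(0,1)$,*

$$I(f)\ge-\mathbb E_X\log\mathbb E_Y\exp\Big(-\frac{1-\theta}2\sum_iy_i^2\Big)-\frac n{2\theta}.$$

*Proof.* With $v=f(Y)-f(X)$, the Gaussian likelihood ratio gives

$$I(f)=-\mathbb E_{X,\xi}\log\mathbb E_Y e^{\langle\xi,v\rangle-|v|^2/2}.$$

Condition on $X$ and the standard normal variables $g_i=\langle\xi_i,u_i(X)\rangle$. By Jensen's inequality, moving the remaining noise average inside the logarithm gives a lower bound. The exponent becomes $\sum_i(g_iy_i-y_i^2/2)$. Finally, use $g_iy_i\le\theta y_i^2/2+g_i^2/(2\theta)$. ∎

## B The Approximate Rank of Gaussian Features

Deducing large correlations from low rank, and reweighting to control them, are ideas used in semidefinite rounding [11, 12]. Here we reweight around the mode of a smoothed density.

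**Lemma 7.** *Let $\delta,\zeta\in(0,1)$, let $t\ge4/(\delta^2\zeta)$ be an integer, and let $D\ge1$ and $h\ge2\log(2/\zeta)$. Put $\ell=\log(128D/\zeta^2)$, and assume*

$$\ell<(1-\delta)\,t\log\frac h{2\ell}.\tag{5}$$

*Let $\nu$ be a finitely supported probability measure on a Euclidean space that gives mass at most $e^{-h}$ to every closed unit ball. Then every operator $0\preceq A\preceq\mathrm{Id}$ with $\operatorname{Tr}A\le D$ satisfies*

$$\mathbb E_{z\sim\nu}\langle c^t(z),Ac^t(z)\rangle\le2\zeta.$$

*Proof.* For a random vector $w$ with an independent copy $w'$, Cauchy–Schwarz for the trace inner product gives

$$(\mathbb E\langle w,Aw\rangle)^2\le D\,\mathbb E\langle w,w'\rangle^2.\tag{6}$$

Suppose the conclusion fails. Then $S=\{z:\langle c^t(z),Ac^t(z)\rangle\ge\zeta\}$ has mass at least $\zeta$. Let $\nu'=\nu(\cdot\mid S)$. By (6), some point $m_0$ satisfies

$$\mathbb E_{\nu'}e^{-t|z-m_0|^2}\ge\zeta^2/D\ge e^{-\ell}.$$

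*Reweighting.* Set $b=th/(2\ell)$, which exceeds $t$ by (5), and define $F(m)=\mathbb E_{\nu'}e^{-b|z-m|^2}$. Jensen's inequality gives $F(m_0)\ge e^{-h/2}$. Translate so that $F$ attains its maximum at $0$, and let

$$\mu(dz)=e^{-b|z|^2}\nu'(dz)/F(0).$$

Then $\mu(|z|\le1)\le e^{-h/2}/\zeta\le1/2$.

The inequality $F(v)\le F(0)$ says that $\mathbb E_\mu e^{2b\langle v,z\rangle}\le e^{b|v|^2}$ for every $v$. Hence $\mu(|\langle u,z\rangle|\ge s)\le2e^{-bs^2}$ for every unit vector $u$. Put $j=\lceil(1-\delta)t\rceil\le t$. Integrating this tail and using (5),

$$\mathbb E_\mu\langle u,z\rangle^{2j}\le2\,j!\,b^{-j}\le2(2\ell/h)^j<2e^{-\ell}.\tag{7}$$

*Removing low degrees.* We may compress $A$ to the span of the features and transport it by an isometry. Thus we may use the realization

$$c^t(z)=\bigoplus_{n\ge0}e^{-t|z|^2/2}\sqrt{t^n/n!}\;z^{\otimes n}.$$

The squared norms of its components are the Poisson probabilities with mean $t|z|^2$. For $|z|>1$, let $w(z)$ be the part with $n\ge j$. For $|z|\le1$, let $w(z)=0$.

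For $|z|>1$, monotonicity in the Poisson mean and Chebyshev's inequality give

$$|c^t(z)-w(z)|^2\le\frac1{\delta^2t}\le\frac\zeta4.$$

If also $z\in S$, then $|A^{1/2}w(z)|\ge\sqrt\zeta/2$. Consequently $\mathbb E_\mu\langle w,Aw\rangle\ge\zeta/8$.

On the other hand, for $|z|,|z'|>1$, Cauchy–Schwarz over the degrees gives

$$|\langle w(z),w(z')\rangle|\le\big|\langle z/|z|,z'/|z'|\rangle\big|^j\le\big|\langle z/|z|,z'\rangle\big|^j.$$

Now (6) and (7) imply $\zeta^2/64<2De^{-\ell}=\zeta^2/64$, a contradiction. ∎

## C Proof of Proposition 3

### C.1 Symmetrizing an Informative Encoder

Let $f$ be admissible with $I(f)\ge L$. Let $\Gamma$ be a transitive symmetry group, so that $\pi$ is uniform. Define

$$\rho^2=2(1-\delta)L,\qquad a=\frac\varepsilon{\rho^2},\qquad z(x)=\frac{(f(gx))_{g\in\Gamma}}{\rho\sqrt{|\Gamma|}}.$$

Averaging over $\Gamma$ shows that, for every $x$,

$$\tfrac12\mathbb E\big[|z(X)-z(X')|^2\mid X=x\big]=\mathcal E(f)/\rho^2\le a.\tag{8}$$

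We also have, for every $m$,

$$\pi\{x:|z(x)-m|\le1\}\le e^{-\delta L}.\tag{9}$$

To prove (9), let $S$ be this set and assume it is nonempty. Draw $g\in\Gamma$ and $X_S\in S$ independently and uniformly. Then $X=gX_S$ is uniform and $I(X;g)=-\log\pi(S)$. Predicting $f(X)$ by the $g$-th block of $\rho\sqrt{|\Gamma|}\,m$ has mean squared error at most $\rho^2$. By (2), $L\le-\log\pi(S)+(1-\delta)L$, as required.

### C.2 Slow Spectral Growth Forces Small Caps

Choose an integer $r$ with $(1-\delta)^r<\delta^2/8$, and put $\zeta=\delta^2/(12r^2)$. Choose increasing integers $m_1,\dots,m_r$, with partial sums $t_i$ and $t_0=0$, such that

$$m_1\ge\frac4{\delta^2\zeta},\qquad m_i\ge\frac{8(t_{i-1}+i)}{\delta^3}.$$

These constants depend only on $\delta$. Set

$$\tau=\frac{(1-3\delta)\log L}a,\qquad\omega_i=\frac{m_ia}{1-\delta}.$$

**Claim.** *Let $L$ be large in terms of $\delta$. Suppose that $\lambda\ge0$ and $k=N(\lambda)$ satisfy*

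$$N(\lambda')\le k\,e^{\tau(\lambda'-\lambda)}\quad\text{for all }0\le\lambda'\le\lambda+\omega_r.\tag{10}$$

*Then $\operatorname{cap}_\delta(\lambda)\le e^{-\delta L/2}$.*

*Proof.* Write $\psi=\psi^\lambda$. Starting from $\Psi_0=\psi$, alternately multiply by Gaussian features and delete low frequencies:

$$\Psi_i'=\Psi_{i-1}\otimes c^{m_i}(z),\qquad\Psi_i=(\mathrm{Id}-\Pi_{\lambda+\omega_i})\Psi_i'.$$

All these functions have norm at most one. We show that $\Psi_r$ is small, and then that a large cap would prevent this.

*Step 1: the norm decays.* Each function $\Psi$ in this sequence satisfies

$$|\mathbb E\,u(X)\Psi(X)|^2\le\|u\|^2/k\quad\text{for all }u\in L^2(\pi).\tag{11}$$

This holds for $\psi$ by orthonormality. Projections preserve it because they are self-adjoint contractions. Tensoring preserves it because we can apply (11) to $u$ times each coordinate of the unit vector $c^{m_i}(z)$ and sum.

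Consider the quadratic form

$$\mathcal Q(\Psi)=\mathcal E(\Psi)-\lambda\|\Psi\|^2=\sum_j(\lambda_j-\lambda)|\mathbb E\,e_j\Psi|^2.$$

Initially $\mathcal Q(\Psi_0)\le0$. By (4) and (8), the $i$-th tensoring increases $\mathcal Q$ by at most $m_ia\|\Psi_{i-1}\|^2$. By (10) and (11), each deletion increases it by at most

$$\frac1k\sum_j(\lambda-\lambda_j)_+=\frac1k\int_0^\lambda N(s)\,ds\le\frac1\tau\le a.$$

Since $\Psi_i$ contains only eigenvalues above $\lambda+\omega_i$,

$$\omega_i\|\Psi_i\|^2\le\mathcal Q(\Psi_i)\le a\big(m_i\|\Psi_{i-1}\|^2+t_{i-1}+i\big).$$

Thus $\|\Psi_i\|^2\le(1-\delta)\|\Psi_{i-1}\|^2+\delta^3/8$. Iterating gives

$$\|\Psi_r\|^2\le(1-\delta)^r+\delta^2/8<\delta^2/4.\tag{12}$$

*Step 2: a large cap preserves a correlation.* Suppose that $\operatorname{cap}_\delta(\lambda)>e^{-\delta L/2}$. Let $(\tilde X,\tilde Y)$ have law $\pi\otimes\pi$ conditioned on $\langle\psi(\tilde X),\psi(\tilde Y)\rangle>\delta$. Both marginals are uniform by homogeneity. By (9), given any value of $\tilde Y$, the law of $z(\tilde X)$ gives mass at most $e^{-\delta L/2}$ to each unit ball.

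Realize $c^{t_i}$ as $c^{m_1}\otimes\cdots\otimes c^{m_i}$, with $c^0=1$, and define

$$\Theta_i=\mathbb E\big\langle\Psi_i(\tilde X),\ \psi(\tilde Y)\otimes c^{t_i}(z(\tilde X))\big\rangle.$$

Then $\Theta_0>\delta$. Tensoring both arguments by the same unit vector preserves their inner product. Therefore $\Theta_{i-1}-\Theta_i$ is the contribution of the deleted function $\Pi_{\lambda+\omega_i}\Psi_i'$.

That function has norm at most one. Its values lie in the span $U$ of its coefficient vectors, and (10) gives

$$\dim U\le N(\lambda+\omega_i)\le k\,L^{(1-2\delta)t_i}.$$

Let $P_U$ be the orthogonal projection onto $U$. Define $0\preceq A_y\preceq\mathrm{Id}$ by

$$\langle v,A_yv\rangle=|P_U(\psi(y)\otimes v)|^2.$$

Because $\mathbb E\,\psi\psi^\top=\mathrm{Id}/k$, we have $\mathbb E\operatorname{Tr}A_{\tilde Y}=(\dim U)/k$. Outside an event of probability at most $\zeta$, it follows that

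$$\operatorname{Tr}A_{\tilde Y}\le D:=L^{(1-2\delta)t_i}/\zeta.$$

For these values of $\tilde Y$, apply Lemma 7 with $t=t_i$ and $h=\delta L/2$. Condition (5) holds for large $L$: its left side is $(1-2\delta)t_i\log L+O(1)$, and its right side is $(1-\delta-o(1))t_i\log L$. Cauchy–Schwarz now gives

$$|\Theta_{i-1}-\Theta_i|^2\le\mathbb E\big|P_U\big(\psi(\tilde Y)\otimes c^{t_i}(z(\tilde X))\big)\big|^2\le3\zeta.$$

Hence $\|\Psi_r\|\ge\Theta_r>\delta-r\sqrt{3\zeta}=\delta/2$, contradicting (12). ∎

### C.3 Selecting the Cutoff

Put $\Lambda=(h+2\log(1/\delta))/\tau$, and let $\lambda$ maximize $\log N(\lambda)-\tau\lambda$ on $[0,\Lambda+\omega_r]$.

If $\lambda\le\Lambda$, then (10) holds, so $\operatorname{cap}_\delta(\lambda)\le e^{-\delta L/2}\le e^{-h}$.

If $\lambda>\Lambda$, comparison with the value at zero gives $N(\lambda)\ge e^{\tau\Lambda}$. Since $\mathbb E\langle\psi^\lambda(x),\psi^\lambda(Y)\rangle^2=1/N(\lambda)$, Markov's inequality gives

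$$\operatorname{cap}_\delta(\lambda)\le\frac1{\delta^2N(\lambda)}\le e^{-h}.$$

In both cases, $\tau\lambda\le h+(m_r+1)\log L$ for large $L$. Since $\tau\ge2(1-4\delta)L\log L/\varepsilon$, the proposition follows with $C_\delta=m_r+1$. ∎

## D Proof of Theorem 2

**The law.** Set

$$\theta=\frac1{\log L},\qquad d=\Big\lceil\frac{2L}{\theta(1-\theta)}\Big\rceil,\qquad b'=\frac\varepsilon{d\theta},\qquad b=(1-\theta)b'.$$

Thus $b=(1+o(1))\varepsilon/(2L)$. Let $T=\lceil\sqrt L\rceil$. For $1\le n\le T$, put $q_n=d\lceil T/n\rceil$ and $M_n=q_1\cdots q_n$, with $M_0=1$.

Let $X=(W_1,\dots,W_T,B)$ be uniform on $\prod_n\mathbb Z_{q_n}\times\{\pm1\}^d$. Obtain $X'$ by running the following independent Poisson updates for unit time:

- for each $n$, resample the suffix $(W_n,\dots,W_T)$ at rate $b$;
- resample each bit of $B$ at rate $b'$.

This law is exchangeable, connected, and translation invariant. By reversibility, the two views can also be generated as independent augmentations of a common point, each of duration $1/2$.

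A function of $W$ has *depth* $i\ge1$ if it depends only on $W_1,\dots,W_i$ and is orthogonal to all functions of $W_1,\dots,W_{i-1}$. Constants have depth zero. Choose an orthonormal basis at each depth and multiply by the monomials in $B$. This gives an eigenbasis, in which depth $i$ and degree $j$ have eigenvalue $1-e^{-bi-b'j}$.

Call $i+j$ the *order* of a basis function. Call the function *pure* if $j=0$, and *mixed* otherwise.

**The informative encoder.** The encoder $f^*=\sqrt\theta\,B$ has $\mathcal E(f^*)\le d\theta b'=\varepsilon$. With $g$ standard normal, the bound $\log\cosh u\le u^2/2$ gives

$$I(f^*)=d\big(\theta-\mathbb E\log\cosh(\theta+\sqrt\theta g)\big)\ge d\theta(1-\theta)/2\ge L.$$

**Encoders in $\mathsf C$.** Let $f\in\mathsf C$ be admissible, and define $p(u)$ as in (3). Since $bT\to0$, the budget implies

$$\sum_u\min\{\operatorname{order}(u),T\}\,p(u)\le(2+o(1))L.\tag{13}$$

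For $1\le n\le T$, let $v_n$ be the sum of $p(u)$ over pure functions of order $n$. There are $M_n-M_{n-1}\ge M_n/2$ such functions. Since every $q_i\ge d$, the number of mixed functions of order $n$ is at most

$$\sum_{j=1}^n\frac{d^j}{j!}M_{n-j}\le\frac{2dM_n}{q_n}\le\frac{2nM_n}T.$$

Each has a strictly larger eigenvalue than the pure functions of that order. By (3), their total variance is at most $4nv_n/T$. Summing over $n$, and applying (13) also to orders above $T$, gives

$$\sum_{u\text{ mixed}}p(u)=O(L/T)=O(\sqrt L).$$

Since $B$ and $W$ are independent, (2) yields $I(B;Z)\le I(X;Z\mid W)=O(\sqrt L)$.

Put $A=\log(2d)=(1+o(1))\log L$. For $0\le t\le T$,

$$\log M_t\le tA+\log(T^T/T!)\le tA+T.$$

Applying (2) with side information $(W_1,\dots,W_t)$ gives, for a constant $C_1$,

$$J:=I(f)-C_1\sqrt L\le tA+\tfrac12\sum_{n>t}v_n.\tag{14}$$

We may assume $J>0$. Taking $t=T$ shows that $J\le TA$. Therefore

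$$\frac{J^2}{2A}\le\sum_{t=0}^T(J-tA)_+\le\frac12\sum_nnv_n\le(1+o(1))L.$$

This proves the second assertion.

**Whitened encoders.** Let $f\in\mathsf W$ be admissible with covariance $\sigma^2\mathrm{Id}_K$, and put $t=\lceil\sqrt{L/\log L}\rceil$.

If $K<M_t$, then $\lambda_K\le1-e^{-bt}$, so $v_n=0$ for $n>t$. By (14), $I(f)\le tA+C_1\sqrt L$.

If $K\ge M_t$, the number of basis functions of order below $t$ is at most

$$\sum_{j=0}^{t-1}\frac{d^j}{j!}M_{t-1-j}\le eM_{t-1}\le eK/d.$$

Each nonconstant one has $p(u)\le\sigma^2$. Thus a fraction $1-o(1)$ of the total variance $K\sigma^2$ has order at least $t$. By (2) and (13),

$$I(f)\le K\sigma^2/2\le(1+o(1))L/t.$$

Both cases give $I(f)\le(1+o(1))\sqrt{L\log L}$. ∎

## E Proof of Theorem 1

The upper bounds follow from Theorem 2 and $\mathsf V\subseteq\mathsf C$. The lower bounds use a layered construction in the spirit of superposition coding [13].

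Take a homogeneous $L$-rich law. Fix $n\ge1$ and $\delta\in(0,1/10)$, and define $s>0$ by

$$s^2=\frac{2(1-5\delta)L\log L}{n(n+1)}.$$

For $1\le i\le n$, let $\lambda^{(i)}$ be the cutoff from Proposition 3 with $h=is$. Put

$$f=\sqrt{2s}\,\big(\psi^{\lambda^{(1)}},\dots,\psi^{\lambda^{(n)}}\big).$$

**Admissibility.** For large $L$,

$$\mathcal E(f)\le2s\sum_i\lambda^{(i)}\le\varepsilon\,\frac{s^2n(n+1)/2+C_\delta ns\log L}{(1-4\delta)L\log L}\le\varepsilon.$$

**Membership.** The vectors $\mathbb E\,e_jf$ for $j\ge1$ are mutually orthogonal, and their squared norms $p_j$ are nonincreasing. The nonzero $p_j$ are therefore the nonzero eigenvalues of $\operatorname{Cov}f$. Since $\mathcal E(f)=\sum_j\lambda_jp_j$, Ky Fan's principle gives $f\in\mathsf C$. When $n=1$, deleting the constant coordinate gives an element of $\mathsf W$ with the same $I$ and $\mathcal E$.

**Information.** Write $o_i=\langle\psi^{\lambda^{(i)}}(X),\psi^{\lambda^{(i)}}(Y)\rangle$. In Lemma 6, $y_i^2/2=s(1-o_i)^2$. Let $i_*$ be the largest index with $o_i>\delta$, or zero if there is none. Given $X$, the event $i_*=i$ has probability at most $e^{-is}$. On that event,

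$$\tfrac12\sum_jy_j^2\ge(1-\delta)^2(n-i)s.$$

Lemma 6 with $\theta=\delta$ therefore gives

$$I(f)\ge(1-\delta)^3ns-\log(n+1)-\frac n{2\delta}.$$

Divide by $\sqrt{L\log L}$, let $L\to\infty$, and then let $\delta\to0$. The resulting constant is $\sqrt{2n/(n+1)}$. Taking $n=1$ proves the bound for $\mathsf W$, and letting $n\to\infty$ proves it for $\mathsf C$.

**Finite penalty weights.** Let $f$ be the centered whitened encoder obtained for $n=1$, with covariance $\sigma^2\mathrm{Id}_K$. In (1), fix $\alpha,\beta>0$ and $\epsilon_0\ge0$, and set $\gamma^2=\sigma^2+\epsilon_0$. The regularizer is nonnegative and vanishes at $f$.

Since $\lambda_1>0$, the loss is coercive on centered encoders, so it has a centered minimizer $f_\eta$. Comparison with $f$ shows that $\mathcal E(f_\eta)\le\mathcal E(f)$ and that the regularizer at $f_\eta$ is at most $2\eta\mathcal E(f)$. In particular, the $f_\eta$ are admissible and bounded.

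Any limit point $g$ as $\eta\to0$ has diagonal covariance with entries at least $\sigma^2$, and $\mathcal E(g)\le\mathcal E(f)$. If an entry exceeded $\sigma^2$, rescaling the coordinates would give a whitened encoder with smaller $\mathcal E$ than $f$. Hence $g$ is a whitened minimizer.

Because $K=N(\lambda^{(1)})-1$, the encoders $g$ and $f$ differ by an isometry. Continuity of $I$ gives $I(f_\eta)\to I(f)$, which proves the lower bound for $\mathsf V$. ∎

## F General Pair Laws

### F.1 Proof of Theorem 4

Put $H=c\sqrt{L\log L}$. We first show that every integer $1\le K\le e^H$ satisfies

$$K<|\mathcal X|\qquad\text{and}\qquad\lambda_K\le\frac\varepsilon{2H}.\tag{15}$$

**A local information radius.** Let $f$ be admissible with $I(f)\ge L$. For a probability measure $\mu$ on its output space, define $r\ge0$ by

$$r(x)^2=-2\log\int e^{-|f(x)-m|^2/2}\,\mu(dm).$$

Choose $\mu$ to minimize $\mathbb E\,r^2$. A minimizer exists because projection onto the compact convex hull of $f(\mathcal X)$ does not increase any of these distances. Differentiating toward a point mass gives the usual optimality condition for mixture likelihoods [14]:

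$$\mathbb E\exp\big((r(X)^2-|f(X)-m|^2)/2\big)\le1\quad\text{for every }m.\tag{16}$$

The Gibbs variational formula gives

$$r(x)^2=\min_{\mu'}\Big\{\int|f(x)-m|^2\,\mu'(dm)+2\,\mathrm{KL}(\mu'\|\mu)\Big\}.$$

Thus $r(x)$ is an infimum of $1$-Lipschitz functions of $f(x)$, and $\mathcal E(r)\le\varepsilon$. By data processing, the same formula shows that

$$\mathrm{KL}\big(\mathcal N(f(x),\mathrm{Id})\,\big\|\,\mu*\mathcal N(0,\mathrm{Id})\big)\le r(x)^2/2.$$

The average of the left side is at least $I(f)$, so $\mathbb E\,r^2\ge2L$.

**Localization.** Fix $\delta\in(0,1/10)$ and a smooth $\chi$ supported in $[0,\delta]$ with $\int\chi^2=1$. Set

$$t=\Big\lceil\frac{2H}{(1-2\delta)\log L}\Big\rceil.$$

For $s\in\mathbb R$, define

$$g_s=r\,\chi(\log r-s),\qquad z_s=\frac f{(1-\delta)e^s},\qquad\Psi_s=g_s\,c^t(z_s),$$

with $g_s=0$ where $r=0$. On the support of $g_s$, we have $e^s\le r\le e^{s+\delta}$. Also,

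$$\int g_s^2\,ds=r^2,\qquad\int g_s^2e^{-2s}\,ds\le e^{2\delta}.$$

The curve $r\mapsto(r\chi(\log r-s))_s$ in $L^2(ds)$ has constant squared speed $C_\chi=\int(\chi+\chi')^2$. Hence $\int\mathcal E(g_s)\,ds\le C_\chi\varepsilon$, and (4) gives

$$\int\mathcal E(\Psi_s)\,ds\le\Big(C_\chi+\frac{te^{2\delta}}{(1-\delta)^2}\Big)\varepsilon.\tag{17}$$

Call $s$ *good* if $e^{2s}\ge\delta L$ and $\|g_s\|^2\ge e^{-s}$. Values violating the first condition contribute at most $e^{2\delta}\delta L$ to $\int\|g_s\|^2ds$. For large $L$, the remaining values that are not good contribute at most $1$. Therefore

$$\int_{\text{good}}\|g_s\|^2\,ds\ge2(1-\delta)L.\tag{18}$$

**Counting eigenvalues.** For good $s$, let $\nu_s$ be the law of $z_s$ under $g_s^2\pi/\|g_s\|^2$. By (16), for large $L$ every unit ball has $\nu_s$-mass at most

$$\exp\big(3s+2\delta-\delta e^{2s}/2\big)\le e^{-\delta^2L/4}.$$

Lemma 7 applies with $\zeta=\delta$, $D=e^H$, and $h=\delta^2L/4$. Indeed, $\ell=H+O(1)$ and $\log(h/(2\ell))=(1/2-o(1))\log L$, so (5) holds by the choice of $t$.

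Let $\Pi$ project onto the eigenfunctions $e_j$ with $j<K$. The values of $\Pi\Psi_s$ span a subspace $U$ of dimension at most $K$. Since $\Pi\Psi_s=\Pi P_U\Psi_s$, the lemma gives

$$\|\Pi\Psi_s\|^2\le\|P_U\Psi_s\|^2\le2\delta\|g_s\|^2.$$

In particular, $\Pi\ne\mathrm{Id}$, so $K<|\mathcal X|$. Moreover, $\mathcal E(\Psi_s)\ge(1-2\delta)\lambda_K\|g_s\|^2$. Combining this with (17) and (18) gives, for large $L$,

$$\lambda_K\le(1+O(\delta))\frac{t\varepsilon}{2L}=(1+O(\delta))\frac{c^2\varepsilon}H.$$

Since $c^2<1/2$, a sufficiently small $\delta$ proves (15).

**From eigenvalues to information.** Let $\phi$ be a centered whitened minimizer of width $K$ with $\mathcal E(\phi)=\varepsilon$. Its total variance is at least $\varepsilon/\lambda_K\ge2\log K$. Shrink it to total variance $2\log K$. This preserves $\kappa$ and cannot increase $I$.

For every unit vector $u$, Chebyshev's inequality gives $\mathbb P(\langle\phi(Y),u\rangle>1)\le2\log K/K$. The inner expectation in Lemma 6, with $n=1$, is therefore at most

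$$\frac{2\log K}K+\exp\Big(-\frac{1-\theta}2\big(|\phi(X)|-1\big)_+^2\Big).$$

Using $(v-1)_+^2\ge v^2-2v$ for $v\ge0$, and $\mathbb E|\phi|^2=2\log K$, we obtain

$$I(\phi)\ge\mathbb E\min\{\log K,|\phi|^2/2\}-\log(4\log K)-\theta\log K-\sqrt{2\log K}-\frac1{2\theta}.$$

The first term equals $\kappa(\phi)\log K$. Taking $\theta=(\log K)^{-1/2}$ completes the proof. ∎

### F.2 Proof of Proposition 5

Start with a pair law on $n_0$ views and an encoder $f_0$ with $I(f_0)\ge2L$ and $\mathcal E(f_0)\le\varepsilon/2$. Theorem 2, applied with budget $\varepsilon/2$, supplies one. Fix $\theta\in(0,1)$ with $\theta\max|f_0|^2\le\varepsilon/2$.

Add $n$ equally likely new views of total mass $q=1/\log^2n$, each paired with itself, and give the original law weight $1-q$. Then, with probability $\theta$, replace $X'$ by an independent draw from the new marginal. The result is exchangeable and connected.

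Extending $f_0$ by zero gives an admissible encoder. Conditioning on whether the view is new shows that its information is at least $2(1-q)L$, which is at least $L$ for large $n$.

The mean-zero functions that are constant on the original views form an $n$-dimensional eigenspace with eigenvalue $\theta$. The other $n_0-1$ nonconstant eigenfunctions have strictly larger eigenvalues. For an admissible $f\in\mathsf C$, (3) shows that each of the latter has $p(u)\le\varepsilon/(\theta n)$.

Let $W$ be $X$ with all original views merged into one symbol. By (2),

$$I(f)\le-q\log q-(1-q)\log(1-q)+q\log n+\frac{(n_0-1)\varepsilon}{2\theta n}.$$

The right side tends to zero as $n\to\infty$. ∎
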